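\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\Dn}{\mathcal{D}_n}
\newcommand{\Kn}{\mathcal{K}_n}
\newcommand{\hK}{\widehat{\mathcal{K}}_n}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\uk}{\underline{k}}
\newcommand{\trho}{\widetilde{\rho}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Exact trace-norm rates and adaptive truncation for componentwise ARH(1) estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact order of the trace-norm error of the componentwise estimator of an ARH(1) autocorrelation operator is determined, when the covariance eigenvalues are of order $j^{-\alpha}$. Neither spectral gaps nor bounded observations are required. For each such process, the estimator with $k_n\to\infty$ components is strongly consistent if and only if $k_n^{3}$, $k_n^{3}\ln^2 k_n$ or $k_n^{\alpha+1}$ is $o(n)$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. A truncation computed from the data attains, almost surely and for every trace-class operator, the order of the best truncation. Over smoothness classes its rate is minimax among all estimators. Corresponding results hold in every Schatten norm.
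\end{abstract}

\begin{keyword}
Adaptive truncation \sep functional autoregression \sep minimax rate \sep strong consistency \sep trace norm

\medskip
\noindent\textit{2020 Mathematics Subject Classification.} Primary 62M10; 62R10. Secondary 60F15; 62C20
\end{keyword}

\end{frontmatter}

\section{Introduction.}

Projection onto empirical principal components is a basic tool of Functional Data Analysis. Accounts of it are given in the books by Ramsay and Silverman \cite{RS} and by Horv\'ath and Kokoszka \cite{HK}. For curves observed over time, the reference model is the autoregressive Hilbertian process of order one, ARH(1). Bosq \cite{Bosq} developed its theory, and proved that a componentwise estimator of the autocorrelation operator $\rho$ is strongly consistent in the operator norm. Mean-square rates are due to Guillas \cite{Guillas}. H\"ormann and Kidzi\'nski \cite{HKi} obtained weak consistency in the operator norm with a data-driven number of components.

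Our starting point is Theorem 2 of Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA}, on the trace norm. It gives strong consistency with $k_n$ components when the observations are bounded, $\rho$ is of trace class, and
\begin{equation}\label{old}
\sqrt{k_n}\,\Lambda_{k_n}=o\bigl(n^{1/4}/(\ln n)^{\beta}\bigr),\qquad \Lambda_k=\max_{j\le k}(\lambda_j-\lambda_{j+1})^{-1},
\end{equation}
where $\beta>1/2$ and the $\lambda_j$ are the covariance eigenvalues. Caponera and Panaretos \cite{CP} later studied a Tikhonov estimator in Schatten norms, under a source condition. With root-$n$ consistent covariance estimators, their error bound is of order $n^{-1/8}$.

Optimality has been established for other losses. Mas and Roche \cite{MR} found the minimax prediction rate in the ARH(1) model. For regression with independent functional pairs, Imaizumi and Kato \cite{IK} found the minimax rate in the Hilbert--Schmidt norm, under a gap condition. In that norm, our exponent coincides with theirs.

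The present paper determines the trace-norm error, up to constants, when $\lambda_j\asymp j^{-\alpha}$. Our moment condition covers both bounded and Gaussian innovations. Condition (\ref{old}) is replaced by one that is necessary and sufficient for each individual process (Theorem \ref{thr}). The main result, Theorem \ref{main}, identifies for every $\rho$ the order of the error of the best truncation, and shows that a rule with no unknown parameters attains it almost surely. If the first $k$ components approximate $\rho$ within $O(k^{-b})$, the resulting rate is minimax (Theorem \ref{mm}). The conclusions for the trace norm are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & consistency if and only if & minimax rate\\ \hline
$1<\alpha<2$ & $k_n^3=o(n)$ & $n^{-b/(2b+3)}$\\
$\alpha=2$ & $k_n^3=o(n/\ln^2n)$ & $(n/\ln^2 n)^{-b/(2b+3)}$\\
$\alpha>2$ & $k_n^{\alpha+1}=o(n)$ & $n^{-b/(2b+\alpha+1)}$\\ \hline
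\end{tabular}
\end{center}
Wiener innovations fall in the critical case $\alpha=2$, where (\ref{old}) forces $k_n=o(n^{1/14})$. These exact results need polynomial decay. For arbitrary spectra we prove only a sufficient condition (Proposition \ref{any}), which contains the theorem of \cite{RA}.

Several known ideas enter the proofs. We use the least squares recursion of Lai and Wei \cite{LW}, normalization by a regularized covariance as in Caponnetto and De Vito \cite{CV}, a weighted form of the argument of Davis and Kahan \cite{DK}, and a variant of Assouad's method (see \cite{Tsy}). The selection rule follows Goldenshluger and Lepski \cite{GL}, whose approach was applied to functional regression by Comte and Johannes \cite{CJ}.

Section \ref{s2} fixes the notation and assumptions. Section \ref{s3} characterizes the consistent truncations. Section \ref{s4} presents the adaptive estimator and its optimality. All proofs are collected in Section \ref{s5}.

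\section{Preliminaries.}\label{s2}

Throughout, $H$ is an infinite-dimensional real separable Hilbert space, and $(x\otimes y)f=\langle x,f\rangle y$. Fix $p\in[1,\infty]$, and write $|\cdot|_p$ for the $\ell^p$ norm. For a compact operator $T$ with singular values $s_1(T)\ge s_2(T)\ge\dots$, put
\[
\|T\|_p=|(s_i(T))_{i\ge1}|_p,\qquad \|T\|_{p,k}=|(s_i(T))_{i\le k}|_p .
\]
The trace norm is $\|\cdot\|_1$. The operator norm and the norm of $H$ are written $\|\cdot\|$.

We observe $X_0,\dots,X_{n-1}$ from the stationary solution $X_t=\sum_{h\ge0}\rho^h\eps_{t-h}$ of
\[
X_t=\rho X_{t-1}+\eps_t,\qquad t\in\mathbb{Z}.
\]
The $\eps_t$ are i.i.d., centered and square integrable, with covariance $C_\eps$, and $\sum_h\|\rho^h\|<\infty$. The covariance $C_X=\rho C_X\rho^*+C_\eps$ of $X_0$ is assumed injective, so that $\rho$ is identifiable. Its eigenpairs are $(\lambda_j,\phi_j)$, with $\lambda_1\ge\lambda_2\ge\dots$, and $\Pi_k$ projects onto the span of $\phi_1,\dots,\phi_k$. Let
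\[
\Cn=\frac1n\sum_{t=0}^{n-1}X_t\otimes X_t,\qquad \Dn=\frac1{n-1}\sum_{t=0}^{n-2}X_t\otimes X_{t+1},\qquad \Delta_n=\Cn-C_X,
\]
and let $(\hl_j,\widehat\phi_j)$ be the ordered eigenpairs of $\Cn$. The componentwise estimator of \cite{Bosq,RA} is
\[
\trho_k=\hP_k\Dn G_k,\qquad G_k=\sum_{j\le k,\ \hl_j>0}\hl_j^{-1}\widehat\phi_j\otimes\widehat\phi_j,\qquad \hP_k=\Cn G_k .
\]
Its stochastic error, and the theoretical and empirical approximation errors, are
\[
\Er_k=\trho_k-\hP_k\rho\hP_k,\qquad B(k)=\|\rho-\Pi_k\rho\Pi_k\|_p,\qquad \hB(k)=\|\rho-\hP_k\rho\hP_k\|_p .
\]
With $S_n=\sum_{t=0}^{n-2}X_t\otimes\eps_{t+1}$, the model equation gives $\Er_k=\hP_k\Er_k'$, where
\begin{equation}\label{dec}
\Er_k'=\Dn G_k-\rho\hP_k=\frac{S_nG_k-(X_{n-1}\otimes\rho X_{n-1})G_k+\rho\hP_k}{n-1}.
\end{equation}
For $j\le k$ we have $\Er_j=\hP_j\Er_k\hP_j=\hP_j(\trho_k-\rho)\hP_j$. Hence
\begin{equation}\label{mono}
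\|\Er_j\|_p\le\|\Er_k\|_p\le\|\trho_k-\rho\|_p,\qquad j\le k .
\end{equation}

The assumptions involve constants $q>2$, $\alpha>1$ and $M\ge1$.

\medskip\noindent\textbf{Assumption A1.} $\sum_{h\ge0}\|\rho^h\|\le M$, and
\[
\E\bigl[\|\eps_0\|^q\langle\eps_0,x\rangle^2\bigr]\le M\,\E\langle\eps_0,x\rangle^2,\qquad x\in H .
\]
\noindent\textbf{Assumption A2.} $M^{-1}j^{-\alpha}\le\lambda_j\le Mj^{-\alpha}$ for all $j\ge1$.

\medskip\noindent\textbf{Assumption A3.} $\rho$ is compact and $\|\rho\|_p\le M$.

\medskip
For suitable $M$, \textbf{A1} holds whenever $X_0$ is bounded, as in \cite{RA}. By H\"older's inequality, it also holds if the $L^{q+2}$ and $L^2$ norms of $\langle\eps_0,x\rangle$ are uniformly equivalent, as for Gaussian innovations. \textbf{A2} allows repeated eigenvalues. It holds for some $M$ if the eigenvalues $\mu_j$ of $C_\eps$ are of order $j^{-\alpha}$, because Weyl's inequalities give $\mu_j\le\lambda_j\le\sum_h\|\rho^h\|^2\mu_{\lceil j/(2(h+1)^2)\rceil}$.

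Under these assumptions, $c$ and $K$ denote positive constants that depend only on $(\alpha,q,M,p)$ and may change from line to line. The symbols $\asymp$, $\sim$ and $o(\cdot)$ refer to deterministic bounds with the same dependence. Events $\Omega_n$ are said to hold \emph{eventually} if $P(\bigcup_{n\ge n_0}\Omega_n^c)\to0$ as $n_0\to\infty$, uniformly over the processes considered. In particular, almost surely (a.s.) they hold for all large $n$.

We use two published inequalities.

\begin{theorem}\label{tools}
\textbf{(i)} (Dubins and Savage \cite{DS}.) If $(Y_t)$ is a square-integrable real martingale with $Y_0=0$ and predictable variation $\langle Y\rangle_t$, then for $a,z>0$,
\[
P(Y_t\ge a\langle Y\rangle_t+z\ \mbox{for some } t)\le(1+az)^{-1}.
\]
\textbf{(ii)} (Junge and Xu \cite{JX}.) Let $2\le r<\infty$, and let $(\xi_t)$ be a finite sequence of matrix martingale differences. With $K_r$ depending only on $r$,
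\begin{multline*}
\E\Bigl\|\sum\xi_t\Bigr\|_r^r\le K_r\Bigl(\sum\E\|\xi_t\|_r^r+\E\Bigl\|\sum\E_{t-1}[\xi_t\xi_t^*]\Bigr\|_{r/2}^{r/2}\\
+\E\Bigl\|\sum\E_{t-1}[\xi_t^*\xi_t]\Bigr\|_{r/2}^{r/2}\Bigr).
\end{multline*}
\end{theorem}
Part (ii) extends to operators on $H$ through finite-dimensional compressions.

\section{The threshold for strong consistency in the trace norm}\label{s3}

We begin with an elementary result that does not use \textbf{A1}--\textbf{A3}.

\begin{proposition}\label{any}
Suppose that one of the following holds:

\noindent\textbf{(i)} $\E\|X_0\|^4<\infty$, $k_n\to\infty$, and $\sqrt{k_n}/\lambda_{k_n}=O(n^{1/2}/(\ln n)^\beta)$ for some $\beta>1/2$;

\noindent\textbf{(ii)} $k_n$ is the largest $k$ with $n\hl_k^4\ge1+\|X_{n-1}\|^2$, or $1$ if there is none.

\noindent Then $\|\Er_{k_n}\|_1\to0$ a.s. If $\rho$ is of trace class, then also $\|\trho_{k_n}-\rho\|_1\to0$ a.s.
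\end{proposition}

Since $\Lambda_k\ge1/\lambda_k$, part (i) contains both parts of Theorem 2 in \cite{RA}. Part (ii) needs only second moments.

\textbf{Assumptions A1--A3} are in force from now on. The order of the stochastic error will be shown to be
\[
v_n(k)=\sigma(k)\sqrt{k^{\alpha+1}/n},\qquad \sigma(k)=|(j^{-\alpha/2})_{j\le k}|_p .
\]
Set $\gamma=1+\max(\alpha,2/p)$. For $k\geq 2$ we have $v_n(k)\asymp\sqrt{k^\gamma/n}$, with an extra factor $(\ln k)^{1/p}$ when $\alpha p=2$. Accordingly, put $n_*=n/(\ln n)^{2/p}$ if $\alpha p=2$, and $n_*=n$ otherwise. Define also
\[
\kappa_n=n^{1/(\alpha+1)},\qquad \uk_n=\lceil e^{\sqrt{\ln n}}\rceil,\qquad \Kn=\{k:\uk_n\le k\le\kappa_n\ln n\},
\]
and, for $0<u\le1$,
\[
W_u=(C_X+uI)^{-1/2},\quad \eta_n(u)=\|W_u\Delta_nW_u\|,\quad d(u)=\sum_i\frac{\lambda_i}{\lambda_i+u}\asymp u^{-1/\alpha}.
\]
With $\tau_j=\sum_{i\ge j}\lambda_i$ and $\widehat\tau_j=\sum_{i\ge j}\hl_i$, let
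\begin{align*}
\bar v_k&=\Bigl(\frac{d(\lambda_k)}{n\lambda_k}\Bigr)^{1/2}\Bigl|\bigl(\sqrt{\tau_j/j}\bigr)_{j\le k}\Bigr|_p\asymp v_n(k),\\
\hv_k&=30\Bigl(\frac1{n\hl_k}\sum_i\frac{\hl_i}{\hl_i+\hl_k}\Bigr)^{1/2}\Bigl|\bigl(\sqrt{\widehat\tau_j/j}\bigr)_{j\le k}\Bigr|_p .
\end{align*}
The quantity $\hv_k$ is observable. Finally, let $L=\lceil(4M^2)^{1/\alpha}\rceil$, so that $\lambda_{Lj}\le\lambda_j/4$ for all $j$.

The first two lemmas control the empirical eigenspaces without gaps.

\begin{lemma}\label{cov}
Let $r=1+q/2$. For $N\ge3$ and $1/N\le u\le1$,
\[
\E\max_{N/2<n\le N}\eta_n(u)^r\le K(\ln N)^{2r}d(u)(Nu)^{-r/2}.
\]
\end{lemma}

\begin{lemma}\label{spec}
Write $W=W_{\lambda_k}$ and $\eta=\eta_n(\lambda_k)$. Eventually, uniformly in $k\in\Kn$:

\noindent\textbf{(a)} $\eta=o(\min\{1,v_n(k)\})$;

\noindent\textbf{(b)} $\hl_k\sim\lambda_k$, $\hv_k\sim30\bar v_k$, and $\tr(W_u\Cn W_u)\sim d(u)$ for $\lambda_k\le u\le2\lambda_k$;

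\noindent\textbf{(c)} $\|W^{-1}G_k^{1/2}\|^2\le2+o(1)$ and $\|W^{-1}(I-\hP_k)\|^2\le K\lambda_k$;

\noindent\textbf{(d)} $\|(I-\hP_k)\Pi_m\|\le K\eta$ for $m\le k/L$, and $\|(I-\Pi_{Lk})\hP_k\|\le K\eta$.
\end{lemma}

The next two give matching bounds on the stochastic error.

\begin{lemma}\label{up}
Eventually, for all $k\in\Kn$,
\[
\|S_nW_{\lambda_k}\|_{p,k}\le18n\sqrt{\lambda_k}\,\bar v_k,\qquad \|\Er_k\|_p\le\|\Er'_k\|_p\le\hv_k\le Kv_n(k),
\]
and $\|\Er_k'-S_nG_k/(n-1)\|_p=o(v_n(k))$.
\end{lemma}

\begin{lemma}\label{low}
For $n\ge K$ and $\uk_n\le k\le\kappa_n$, we have $P(\|\Er_k\|_p\ge c\,v_n(k))\ge c$.
\end{lemma}

\begin{theorem}\label{thr}
Let $X$ be any process satisfying \textbf{A1--A3}, and let $k_n\to\infty$ be deterministic. The following are equivalent:

\noindent\textbf{(i)} $\|\trho_{k_n}-\rho\|_p\to0$ almost surely;

\noindent\textbf{(ii)} $\|\trho_{k_n}-\rho\|_p\to0$ in probability;

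\noindent\textbf{(iii)} $k_n^\gamma=o(n_*)$.
\end{theorem}

For comparison, summing the gaps between $k/2$ and $k$ gives $\Lambda_k\ge ck^{\alpha+1}$. Thus (\ref{old}) requires $k_n^{4\alpha+6}=o(n)$, whereas the true exponent for $p=1$ is $\max(3,\alpha+1)$. For $\alpha\le2$, Theorem \ref{thr} also shows that a truncation can be consistent in the Hilbert--Schmidt norm and inconsistent in the trace norm.

\section{An adaptive componentwise estimator with the optimal rate}\label{s4}

Let $\hK=\{k\ge\uk_n:\ k\le n\hl_k\}$. For $k\in\hK$, put
\[
\widehat A(k)=\max_{l\in\hK,\ l\ge k}\bigl(\|\trho_l-\trho_k\|_p-2\hv_l\bigr)_+ .
\]
Let $\hk$ be the smallest minimizer of $\widehat A(k)+2\hv_k$ over $\hK$, with $\hk=1$ if that set is empty. This rule depends only on the data and on $p$. Its numerical constants have not been optimized. Its benchmark is the deterministic quantity
\[
R_n=\min_{k\ge\uk_n}\{B(k)+v_n(k)\}.
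\]
By \textbf{A3}, $R_n\to0$. The restriction $k\ge\uk_n$ is mild, since $v_n(\uk_n)=n^{-1/2+o(1)}$.

\begin{theorem}\label{main}
For every process satisfying \textbf{A1--A3}:

\noindent\textbf{(i)} eventually, and hence a.s. for all large $n$,
\[
\|\trho_{\hk}-\rho\|_p\le KR_n ;
\]
\noindent\textbf{(ii)} for all $n\ge K$,
\[
P\Bigl(\min_{k\ge\uk_n}\|\trho_k-\rho\|_p\ge cR_n\Bigr)\ge c .
\]
\end{theorem}

By (ii), no choice of $k\ge\uk_n$ gives an error $o_P(R_n)$, even a choice that uses both the data and the true $\rho$. By (i), the plug-in predictor eventually satisfies $\|\trho_{\hk}X_{n-1}-\rho X_{n-1}\|\le KR_n\|X_{n-1}\|$.

To compare with arbitrary estimators, fix $b>0$, on which the constants may now also depend.

\medskip\noindent\textbf{Assumption A4.} $B(k)\le Mk^{-b}$ for all $k\ge1$.

\begin{theorem}\label{mm}
Let $\mathcal P$ be the class of processes satisfying \textbf{A1--A4}, and let $\psi_n=n_*^{-b/(2b+\gamma)}$. Then
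\[
\lim_{n_0\to\infty}\ \sup_{P\in\mathcal P}P\bigl(\|\trho_{\hk}-\rho\|_p>K\psi_n\ \mbox{for some } n\ge n_0\bigr)=0 .
\]
Conversely, there is $M_0(\alpha,q)$ such that, if $M\ge M_0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\rho}\ \sup_{P\in\mathcal P}P\bigl(\|\widehat\rho-\rho\|_p\ge c\psi_n\bigr)\ge\frac1{16},
\]
where the infimum is over all estimators based on $X_0,\dots,X_{n-1}$.
\end{theorem}

The source condition of \cite{CP} is one-sided: $\rho=TC_X$ with $\|T\|_p\le M$. It is handled by dropping the left projection. For $k\in\Kn$ and $m=\lfloor k/L\rfloor$, Lemmas \ref{spec} and \ref{up} give, eventually,
\[
\|\Dn G_k-\rho\|_p\le\|\Er_k'\|_p+\|\rho(I-\Pi_m)\|_p+M\|\Pi_m(I-\hP_k)\|\le K\bigl(v_n(k)+k^{-\alpha}\bigr).
\]
Balancing the two terms yields $\psi_n$ with $b=\alpha$. This is $o(n^{-1/5})$ for every $p$, against the bound $n^{-1/8}$ of \cite{CP}, which however does not assume \textbf{A1--A2}.

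\section{Proofs of the results}\label{s5}

A \emph{dyadic} number is an integer power of $2$.

\subsection*{Proof of Proposition \ref{any}}

We first show that, if $\rho$ is compact with $\|\rho\|_p<\infty$,
\begin{equation}\label{biaszero}
k_n\to\infty\ \mbox{a.s.}\quad\Longrightarrow\quad\hB(k_n)\to0\ \mbox{a.s.}
\end{equation}
By the ergodic theorem, $\|\Delta_n\|_2\to0$ and $\tr\Cn=O(1)$ a.s. Therefore
\[
\|(I-\hP_{k_n})C_X\|\le\hl_{k_n+1}+\|\Delta_n\|\le\lambda_{k_n+1}+2\|\Delta_n\|\to0 .
\]
As $C_X$ has dense range, $\hP_{k_n}\to I$ strongly. Approximating $\rho$ by finite-rank operators gives (\ref{biaszero}).

A Hilbert-valued martingale with stationary square-integrable increments is a.s. $o(\sqrt n(\ln n)^\beta)$ for $\beta>1/2$, by martingale convergence and Kronecker's lemma. This applies to $S_n$, because $\E\|X_0\otimes\eps_1\|_2^2=\tr C_X\tr C_\eps$. Since $k\hl_k\le\tr\Cn$, (\ref{dec}) gives, when $\hl_k>0$,
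\begin{equation}\label{crude}
\|\Er_k\|_1\le\frac{\sqrt k\,\|S_n\|_2+\|\rho\|\,(\|X_{n-1}\|^2+\tr\Cn)}{(n-1)\hl_k}.
\end{equation}

\noindent\textbf{(i)} The operators $\xi_t=X_t\otimes X_t-\rho X_{t-1}\otimes\rho X_{t-1}-C_\eps$ are stationary square-integrable martingale differences (cf. \cite{Bosq}, Chapter 4), and
\[
n(\Delta_n-\rho\Delta_n\rho^*)=\sum_{t=1}^n\xi_t+X_0\otimes X_0-X_n\otimes X_n .
\]
The map $T\mapsto T-\rho T\rho^*$ has a bounded inverse on the Hilbert--Schmidt class, and $\|X_n\|^2=o(\sqrt n)$ a.s. Hence $\|\Delta_n\|_2=o(n^{-1/2}(\ln n)^\beta)$ a.s. It follows that $\hl_{k_n}/\lambda_{k_n}\to1$, and (\ref{crude}) tends to zero.

\noindent\textbf{(ii)} Since $\|X_{n-1}\|^2=o(n)$ a.s., we have $k_n\to\infty$. For large $n$, $\hl_{k_n}\ge n^{-1/4}$, so $k_n=O(n^{1/4})$. Then (\ref{crude}) is $O(n^{-1/8}\ln n+(\|X_{n-1}\|^2/n)^{3/4})$, which tends to zero.

In both cases the last assertion follows from (\ref{biaszero}).

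\subsection*{Proof of Lemma \ref{cov}}

By \textbf{A1}, $\|\rho^h\|\le1/2$ for some $h\le2M$, so $\|\rho^h\|\le Ke^{-ch}$ for all $h$. Summing \textbf{A1} over a basis gives $\E\|\eps_0\|^{q+2}\le K$.

Let $Y=\sum_{h<\ell}\rho^h\eps_{-h}$, where $1\le\ell\le\infty$. By convexity, $\|Y\|^q\le K\sum_{h<\ell}\|\rho^h\|\|\eps_{-h}\|^q$. Separating the $h$th summand of $Y$ from the others, which are centered and independent of it, we get
\[
\E[\|\eps_{-h}\|^q\langle Y,x\rangle^2]\le(M+\E\|\eps_0\|^q)\langle C_Xx,x\rangle .
\]
Consequently, in the order of positive operators,
\begin{equation}\label{mom}
\E[(1+\|Y\|^q)\,Y\otimes Y]\le KC_X .
\end{equation}
This includes the cases $Y=\eps_0$ and $Y=X_0$.

Now take $\ell=\lceil\ln^2N\rceil$, and put
\[
y_t=W_u\sum_{h<\ell}\rho^h\eps_{t-h},\qquad \xi_t=y_t\otimes y_t-\E[y_t\otimes y_t].
\]
Since $2r=q+2$, the $L^r$ norm of $\|W_u(X_t\otimes X_t-C_X)W_u-\xi_t\|$ is at most $Ku^{-1}e^{-c\ell}\le K/N$. It therefore suffices to bound the partial sums of the $\xi_t$. From (\ref{mom}) and $\|W_u\|^2\le1/u$,
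\[
\E\|\xi_t\|_r^r\le K\E\|y_t\|^{q+2}\le Ku^{1-r}d(u),\qquad \E\xi_t^2\le Ku^{-1}W_uC_XW_u .
\]
Moreover, $\|W_uC_XW_u\|_{r/2}^{r/2}\le d(u)$.

Within a residue class modulo $\ell$ the $\xi_t$ are independent. By Theorem \ref{tools}(ii) and Doob's inequality, the largest norm of a partial sum over one class, up to time $N$, has $r$th moment at most
\[
Kd(u)\bigl(Nu^{1-r}+(N/u)^{r/2}\bigr)\le Kd(u)(N/u)^{r/2},
\]
because $Nu\ge1$. Add the $\ell$ classes by Minkowski's inequality, and divide by $N/2$.

\subsection*{Proof of Lemma \ref{spec}}

\noindent\textbf{(a)} Apply Lemma \ref{cov} and Markov's inequality to dyadic $N$ and dyadic $u\in[1/N,1]$, at the level $(\ln N)^4d(u)^{1/r}(Nu)^{-1/2}$. For each $N$ the total probability is at most $K(\ln N)^{1-2r}$, which is summable over dyadic $N$. Since $\eta_n(u)$ is nonincreasing in $u$, eventually
\begin{equation}\label{eta}
\eta_n(\lambda_k)\le K(\ln n)^4k^{1/r-1/2}\sqrt{k^{\alpha+1}/n}\qquad\mbox{whenever } 1/n\le\lambda_k\le1 .
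\end{equation}
As $r>2$, and $\uk_n$ grows faster than every power of $\ln n$, this proves (a).

\noindent\textbf{(b)} Let $m_n=\lfloor\kappa_nn^\delta\rfloor$. For a small fixed $\delta>0$, (\ref{eta}) gives $\eta_n(\lambda_{m_n})=o(1)$. Let $(a_i)$ be either $(\hl_i)$ or $(\langle\Cn\phi_i,\phi_i\rangle)$. The inequalities $\pm\Delta_n\le\eta_n(u)(C_X+uI)$, with $u=\lambda_{m_n}$, and the min--max principle show that $a_i\sim\lambda_i$ uniformly for $i\le m_n$.

For $N$ dyadic and $N/2<n\le N$, Ky Fan's principle gives
\[
\sum_{i>m_n}a_i\le\tr\bigl((I-\Pi_{m_n})\Cn\bigr)\le2\tr\bigl((I-\Pi_{m_{N/2}})\mathcal C_N\bigr).
\]
The right side has mean at most $Km_N^{1-\alpha}$. By Markov's inequality it is eventually at most $m_N^{1-\alpha}\ln^2N$. Thus the tails of $(a_i)$ and $(\lambda_i)$ beyond $m_n$ are $o(j^{1-\alpha})$, uniformly for $j\le\kappa_n\ln n$. Since $\tau_j\asymp j^{1-\alpha}$, and $u\,d(u)\asymp k^{1-\alpha}$ for $u\asymp\lambda_k$, we obtain $\widehat\tau_j\sim\tau_j$ and $\sum_ia_i/(\lambda_i+u)\sim d(u)$. The same argument gives $\sum_i\hl_i/(\hl_i+\hl_k)\sim d(\lambda_k)$. This proves (b).

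\noindent\textbf{(c)} Both bounds follow from $W^{-2}\le(1-\eta)^{-1}(\Cn+\lambda_kI)$ and $\hl_k\sim\lambda_k$. In particular,
\begin{equation}\label{WG}
\|W^{-1}G_k\|^2\le(2+o(1))/\lambda_k,\qquad \|W^{-1}G_kW^{-1}\|\le K .
\end{equation}

\noindent\textbf{(d)} Put $F_m=\sum_{j\le m}\lambda_j^{-1}\phi_j\otimes\phi_j$. Then $\|F_m\|\le1/(4\lambda_k)$ and $\|W^{-1}F_m\|^2\le2/\lambda_k$. The operator $T=(I-\hP_k)\Pi_m$ satisfies
\[
T=(I-\hP_k)\Cn\,T\,F_m-(I-\hP_k)\Delta_nF_m .
\]
The first term has norm at most $\hl_k\|T\|/(4\lambda_k)\le\|T\|/2$. The second has norm at most $\|(I-\hP_k)W^{-1}\|\,\eta\,\|W^{-1}F_m\|\le K\eta$. Hence $\|T\|\le K\eta$.

Similarly, with $Q=I-\Pi_{Lk}$,
\[
Q\hP_k=QC_X\,(Q\hP_k)\,G_k+Q\Delta_nG_k .
\]
Here $\|QC_X\|\|G_k\|\le1/2$. The last term has norm at most $K\eta$, by (\ref{WG}) and $\|QW^{-1}\|^2\le2\lambda_k$.

\subsection*{Proof of Lemma \ref{up}}

The plan is to bound $S_nW$ in the Hilbert--Schmidt norm after removing its first $j-1$ rows, for every dyadic $j$. This controls each singular value.

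\smallskip\noindent\emph{Step 1.} Fix dyadic $N$ and $j\le N$. Fix a dyadic $u$ that lies in $[\lambda_k,2\lambda_k)$ for some $k\in\Kn$ and $N/2<n\le N$. There are $O(\ln^2N)$ such pairs $(j,u)$, and
\begin{equation}\label{range}
d(u)\ge c\,\uk_{N/2},\qquad Nu\ge c\,\kappa_N(\ln N)^{-\alpha}.
\end{equation}
Put $Q_j=I-\Pi_{j-1}$, $x_t=W_uX_t$, $e_t=Q_j\eps_t$, and
\[
J_t=\sum_{i=0}^{t-1}x_i\otimes e_{i+1},\qquad V_t=NI+\sum_{i=0}^{t-1}x_i\otimes x_i,\qquad U_t=\tr(J_tV_t^{-1}J_t^*).
\]
Let $h_t=\langle x_t,V_t^{-1}x_t\rangle\le\|x_t\|^2/N$ and $z_t=J_tV_t^{-1}x_t$. The Sherman--Morrison formula gives
\begin{equation}\label{rec}
U_{t+1}-U_t=\frac{2\langle z_t,e_{t+1}\rangle-\|z_t\|^2}{1+h_t}+\frac{h_t}{1+h_t}\|e_{t+1}\|^2 .
\end{equation}

Since $C_\eps\le C_X$, the covariance of $e_t$ has norm at most $\lambda_j$ and trace at most $\tau_j$. The martingale difference $2\langle z_t,e_{t+1}\rangle/(1+h_t)$ thus has conditional variance at most $4\lambda_j\|z_t\|^2/(1+h_t)$. Apply Theorem \ref{tools}(i) with $a=1/(4\lambda_j)$ and $z=\tau_jd(u)$. Except with probability $4/d(u)$, all partial sums of the first term in (\ref{rec}) are at most $\tau_jd(u)$.

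By (\ref{mom}), $\E\|x_t\|^4\le Kd(u)/u$ and $\E\|e_t\|^4\le K\tau_j$. Doob's inequality gives
\begin{multline*}
P\Bigl(\max_{t\le N}\frac1N\sum_{i=0}^{t-1}\|x_i\|^2\bigl(\|e_{i+1}\|^2-\E\|e_0\|^2\bigr)>\tau_jd(u)+\frac1{\ln N}\Bigr)\\
\le\frac{K\tau_jd(u)}{Nu\,(\tau_jd(u)+1/\ln N)^2}\le\frac{K\ln N}{Nu}.
\end{multline*}
By (\ref{range}), both exceptional probabilities are summable over $(j,u,N)$. Hence, eventually,
\[
U_{n-1}\le2\tau_jd(u)+1/\ln n+\tau_j\tr(W_u\Cn W_u).
\]

Given $k\in\Kn$, take the dyadic $u\in[\lambda_k,2\lambda_k)$. By Lemma \ref{spec}, the last trace is $(1+o(1))d(u)$, and $\|V_{n-1}\|\le(3+o(1))n$. Also $J_{n-1}=Q_jS_nW_u$, $\|J_{n-1}\|_2^2\le\|V_{n-1}\|U_{n-1}$, and $W^2\le2W_u^2$, where $W=W_{\lambda_k}$. Eventually, therefore, for all $k\in\Kn$ and all dyadic $j\le k$,
\begin{equation}\label{rows}
\|Q_jS_nW\|_2^2\le20n\bigl(\tau_jd(\lambda_k)+1/\ln n\bigr).
\end{equation}

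\smallskip\noindent\emph{Step 2.} For $i\le k$, choose the dyadic $j$ with $2j-1\le i\le4j-2$. As $I-Q_j$ has rank $j-1$,
\[
s_i(S_nW)\le s_j(Q_jS_nW)\le j^{-1/2}\|Q_jS_nW\|_2 .
\]
The sequence $\theta_j=\sqrt{\tau_j/j}$ decreases, so (\ref{rows}) yields
\[
s_i(S_nW)\le\sqrt{20n}\,\bigl(\theta_{\lceil i/4\rceil}\sqrt{d(\lambda_k)}+2/\sqrt{i\ln n}\bigr).
\]
Taking $\ell^p$ norms, and using $d(\lambda_k)\asymp k$ and $4\sqrt{20}<18$, we get for large $n$
\[
\|S_nW\|_{p,k}\le4\sqrt{20n}\,\bigl(\sqrt{d(\lambda_k)}\,|(\theta_j)_{j\le k}|_p+\sqrt{k/\ln n}\bigr)\le18n\sqrt{\lambda_k}\,\bar v_k .
\]
Since $G_k$ has rank $k$, (\ref{WG}) gives $\|S_nG_k\|_p/(n-1)\le(18\sqrt2+o(1))\bar v_k$.

\smallskip\noindent\emph{Step 3.} Let $\zeta=\|X_{n-1}\|^2\|W_uX_{n-1}\|^2$ and $s=(q-2)/4$. From $\zeta\le\|X_{n-1}\|^4/u$ and (\ref{mom}), we have $\E\zeta^{1+s}\le Ku^{-s}d(u)$. Hence
\[
P\bigl(\zeta>nd(u)/\ln n\bigr)\le K(\ln n)^{1+s}n^{-1}(nu)^{-s}.
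\]
By (\ref{range}), this is summable over all $n$ and the $O(\ln n)$ relevant dyadic $u$. So, eventually,
\[
\|(X_{n-1}\otimes\rho X_{n-1})G_k\|_p\le K\lambda_k^{-1/2}\|X_{n-1}\|\|WX_{n-1}\|=o(n\bar v_k).
\]
Also $\|\rho\hP_k\|_p\le M=o(n\bar v_k)$. The lemma now follows from (\ref{dec}), Lemma \ref{spec}(b) and $18\sqrt2<30$.

\subsection*{Proof of Lemma \ref{low}}

Let $w=\lfloor k/(2L)\rfloor$, $\Pi=\Pi_{2w}$, $F=F_{2w}$, $W=W_{\lambda_k}$ and $\eta=\eta_n(\lambda_k)$. Put $T=\Pi S_nF/(n-1)$.

\smallskip\noindent\emph{Step 1: removal of the empirical eigenvectors.} We have
\[
G_k\Pi-F=-G_k\Delta_nF-(I-\hP_k)\Pi F .
\]
By Lemma \ref{spec}(c), (d) and (\ref{WG}), eventually $\|W^{-1}(G_k\Pi-F)\|\le K\eta\lambda_k^{-1/2}$. Next,
\[
\Pi\hP_kS_nG_k\Pi-\Pi S_nF=\Pi S_n(G_k\Pi-F)-\Pi(I-\hP_k)S_nG_k\Pi .
\]
Each term on the right has rank at most $k$, and so has $p$-norm at most $K\eta\lambda_k^{-1/2}\|S_nW\|_{p,k}$. By Lemma \ref{up}, eventually
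\begin{equation}\label{red}
\|\Er_k\|_p\ge\|\Pi\Er_k\Pi\|_p\ge\|T\|_p-o(v_n(k)).
\end{equation}

\smallskip\noindent\emph{Step 2: the innovations have enough variance.} Weyl's inequalities, applied to $C_X=\sum_{i<h}\rho^iC_\eps\rho^{*i}+\rho^hC_X\rho^{*h}$, give
\[
M^{-2}(h+1)^{-\alpha}\lambda_j\le\lambda_{(h+1)j}\le M^2\mu_j+\|\rho^h\|^2\lambda_j .
\]
As $\|\rho^h\|$ decays geometrically, a large fixed $h$ yields $\mu_j\ge cj^{-\alpha}$. The eigenvalues $g_j$ of $\Pi C_\eps\Pi$ satisfy $\sqrt{g_j}=s_j(\Pi C_\eps^{1/2})\ge\sqrt{\mu_j}-\sqrt{\lambda_{2w+1}}$. Thus there is $c_0>0$ such that
\begin{equation}\label{gj}
g_j\ge cj^{-\alpha},\quad j\le w,\quad j^\alpha\le w^2\qquad\mbox{for } 1\le j\le c_0k^{\min(1,2/\alpha)} .
\end{equation}

\smallskip\noindent\emph{Step 3: singular values of $T$.} Fix $j$ as in (\ref{gj}). Let $e_t\in\mathbb R^j$ collect the first $j$ standardized principal components of $\Pi\eps_t$. Let $x_t=(\lambda_i^{-1/2}\langle X_t,\phi_i\rangle)_{w<i\le2w}\in\mathbb R^w$. Both vectors have identity covariance. By \textbf{A1} and (\ref{mom}),
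\[
\E\|e_t\|^4\le Kj/g_j\le Kj^{1+\alpha},\qquad \E\|x_t\|^4\le Kk^{1+\alpha}\le Kn .
\]
Define
\[
Z=\frac1{\sqrt{n-1}}\sum_{t=0}^{n-2}e_{t+1}x_t^{\top},\qquad \Sigma=\frac1{n-1}\sum_{t=0}^{n-2}x_tx_t^{\top}.
\]
Then $Z=\sqrt{n-1}\,A_1TA_2$. Here $A_1$ is the standardizing map, of norm $g_j^{-1/2}$, and $A_2$ is $C_X^{1/2}$ restricted to the coordinates $w<i\le2w$. Hence
\begin{equation}\label{TZ}
s_i(T)\ge c\,j^{-\alpha/2}\sqrt{k^\alpha/n}\;s_i(Z).
\end{equation}

We have $\|\Sigma\|\le4(1+\eta)$. Since $n\lambda_k\ge ck$, Lemma \ref{cov} gives $\E\eta^r\le K(\ln n)^{2r}k^{1-r/2}\le K$. So $\E\|\Sigma\|^2\le K$. The two sums of conditional squares of the martingale $Z$ are $(\tr\Sigma)I_j$ and $j\Sigma$. Therefore $\E\|Z\|_2^2=jw$, and Theorem \ref{tools}(ii) with exponent $4$ gives
\[
\E\|Z\|_4^4\le K(j^{1+\alpha}+jw^2+j^2w)\le Kjw^2 .
\]
Apply the Paley--Zygmund inequality to $s_l(Z)^2$, with an independent index $l$ uniform on $\{1,\dots,j\}$. It gives
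\[
\frac1j\sum_{l\le j}P\bigl(s_l(Z)^2\ge w/2\bigr)\ge c_1,
\]
with $c_1\in(0,1)$ independent of $j$. Given $i$, take $j=\lceil2i/c_1\rceil$. The terms with $l<i$ contribute at most $c_1/2$, so $P(s_i(Z)^2\ge w/2)\ge c_1/2$. By (\ref{TZ}), each event
\[
\Omega_i=\bigl\{s_i(T)\ge c\,i^{-\alpha/2}\sqrt{k^{\alpha+1}/n}\bigr\},\qquad 1\le i\le i_0=\lfloor ck^{\min(1,2/\alpha)}\rfloor,
\]
has probability at least $c_1/2$.

For $p<\infty$, average the indicators of the $\Omega_i$ with weights proportional to $i^{-\alpha p/2}$. This average lies in $[0,1]$ and has mean at least $c_1/2$. It is therefore at least $c_1/4$ with probability at least $c_1/4$. On that event, $\|T\|_p\ge c\,\sigma(i_0)\sqrt{k^{\alpha+1}/n}$. For $p=\infty$, the same bound holds on $\Omega_1$. Finally, $\sigma(i_0)\ge c\,\sigma(k)$, because $i_0\asymp k$ if $\alpha\le2$, and $\sigma$ is bounded if $\alpha>2$. Together with (\ref{red}), this proves the lemma.

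\subsection*{Proof of Theorem \ref{thr}}

Condition (iii) is equivalent to $v_n(k_n)\to0$. If it holds, then $k=\max(k_n,\uk_n)$ lies in $\Kn$ for large $n$, and $v_n(k)\to0$. By (\ref{mono}) and Lemma \ref{up}, $\|\Er_{k_n}\|_p\to0$ a.s. With (\ref{biaszero}) this gives (i), which implies (ii).

If (iii) fails, put $k=\min(k_n,\lfloor\kappa_n\rfloor)$. Along a subsequence, $v_n(k)$ is bounded away from zero, and so $k\ge\uk_n$ for large $n$. Then (\ref{mono}) and Lemma \ref{low} contradict (ii).

\subsection*{Proof of Theorem \ref{main}}

Let $Q$ and $Q'$ be orthogonal projections. Apply the map $T\mapsto T-Q'TQ'$ to each term of $\rho=(\rho-Q\rho Q)+Q\rho Q$. This gives
\[
\|\rho-Q'\rho Q'\|_p\le2\|\rho-Q\rho Q\|_p+2\|\rho\|_p\|(I-Q')Q\| .
\]
By Lemma \ref{spec}(a) and (d), eventually, for $k\in\Kn$ and $m\le k/L$,
\begin{equation}\label{bias}
\hB(k)\le2B(m)+o(v_n(k)),\qquad B(Lk)\le2\hB(k)+o(v_n(k)).
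\end{equation}
We also use that $v_n$ is increasing, that $v_n(Lk)\le Kv_n(k)$, and that $B$ and $\hB$ are at most $2M$.

\smallskip\noindent\textbf{(i)} The ratio $\hl_k/k$ is nonincreasing. By Lemma \ref{spec}(b), $\hK$ is thus eventually a nonempty interval contained in $\Kn$, whose right endpoint satisfies $k'\asymp\kappa_n$. For $k\le l$ in $\hK$, Lemma \ref{up} and (\ref{mono}) give
\[
\|\trho_l-\trho_k\|_p\le\|\Er_l\|_p+\|\Er_k\|_p+\|\hP_l(\rho-\hP_k\rho\hP_k)\hP_l\|_p\le2\hv_l+\hB(k).
\]
Hence $\widehat A(k)\le\hB(k)$. By the definition of $\hk$, for every $k\in\hK$,
\[
\|\trho_{\hk}-\trho_k\|_p\le\widehat A(k\wedge\hk)+2\hv_{k\vee\hk}\le2\bigl(\widehat A(k)+2\hv_k\bigr),
\]
and therefore
\begin{equation}\label{oracle}
\|\trho_{\hk}-\rho\|_p\le3\hB(k)+5\hv_k .
\end{equation}
Let $m$ attain the minimum defining $R_n$. If $Lm\le k'$, take $k=Lm$ in (\ref{oracle}), and use (\ref{bias}). Otherwise $R_n\ge v_n(m)\ge cv_n(k')\ge c$. Taking $k=k'$ then gives the bound $6M+Kv_n(k')\le KR_n$.

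\smallskip\noindent\textbf{(ii)} Let $k$ be the largest integer in $[\uk_n,\kappa_n]$ with $B(Lk)\ge v_n(k)$, or $k=\uk_n$ if there is none. If $k+1\le\kappa_n$, then
\[
R_n\le B(L(k+1))+v_n(L(k+1))\le Kv_n(k).
\]
Otherwise $v_n(k)\ge c$, and again $R_n\le2M+v_n(k)\le Kv_n(k)$.

By (\ref{mono}) and Lemma \ref{low}, with probability at least $c$ we have $\|\trho_j-\rho\|_p\ge cv_n(k)$ for all $j\ge k$ at once. If $\uk_n\le j<k$, then $B(Lk)\ge v_n(k)$ by the choice of $k$, and $\trho_j=\hP_k\trho_j\hP_k$. So (\ref{bias}) gives, eventually and for all such $j$,
\[
2\|\trho_j-\rho\|_p\ge\hB(k)\ge(1/2-o(1))\,v_n(k).
\]
The two ranges of $j$ together prove (ii).

\subsection*{Proof of Theorem \ref{mm}}

Let $k=\lceil n_*^{1/(2b+\gamma)}\rceil$, so that $v_n(k)\asymp k^{-b}\asymp\psi_n$. For large $n$ we have $k\ge\uk_n$, and hence $R_n\le K\psi_n$. The upper bound follows from Theorem \ref{main}(i).

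\smallskip\noindent\emph{A Gaussian family.} Fix an orthonormal basis $(\phi_j)$ and a small $\delta\in(0,1/2)$. For a sign matrix $\Theta\in\{-1,1\}^{k\times k}$, put $\Gamma=\delta\Theta/\sqrt n$. For large $n$ we have $k^2\le n$, so $\|\Gamma\|\le1/2$.

Let $X_t=\sum_jj^{-\alpha/2}\zeta_{t,j}\phi_j$, where the $\zeta_{t,j}$ with $j>k$ are independent standard normal variables. Writing $\zeta_t'=(\zeta_{t,j})_{j\le k}$ and $\zeta_t''=(\zeta_{t,j})_{k<j\le2k}$, define
\[
\zeta_t'=\Gamma\zeta_{t-1}''+(I-\Gamma\Gamma^\top)^{1/2}\omega_t,
\]
with further independent standard normal vectors $\omega_t$. This is a Gaussian ARH(1) process with $\lambda_j=j^{-\alpha}$ and autocorrelation operator
\[
\rho_\Theta=\frac\delta{\sqrt n}\sum_{i,j\le k}\Theta_{ij}\,i^{-\alpha/2}(k+j)^{\alpha/2}\,\phi_{k+j}\otimes\phi_i,\qquad \rho_\Theta^2=0 .
\]

Take $\Theta$ uniformly distributed. For an absolute constant $K_0$, the event $\mathcal G=\{\|\Theta\|\le K_0\sqrt k\}$ has probability tending to one (\cite{Ver}, Theorem 4.4.5). On $\mathcal G$,
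\[
\|\rho_\Theta\|_p\le\delta n^{-1/2}\sigma(k)\|\Theta\|(2k)^{\alpha/2}\le K\delta k^{-b}.
\]
Moreover, $B(m)\le2\|\rho_\Theta\|_p$ for all $m$, and $B(m)=0$ for $m\ge2k$. The innovations are Gaussian with $C_\eps\le C_X$. So, for $\delta$ small and $M\ge M_0(\alpha,q)$, the process belongs to $\mathcal P$ on $\mathcal G$.

\smallskip\noindent\emph{No single sign can be recovered.} The law of the sample depends on $\Theta$ only through the $n-1$ independent pairs $(\zeta_t',\zeta_{t-1}'')$. These are centered normal, with covariance
\[
\begin{pmatrix}I&\Gamma\\ \Gamma^\top&I\end{pmatrix},
\]
whose spectrum lies in $[1/2,3/2]$. The Kullback--Leibler divergence between two such normal laws is at most an absolute constant times the squared Frobenius distance between their covariances. Flipping one sign thus changes the law of the sample by a divergence of at most $K\delta^2$.

For $\delta$ small, Pinsker's inequality and convexity show that the laws of the sample given $\Theta_{ij}=1$ and given $\Theta_{ij}=-1$ are within $1/2$ in total variation. This distance equals $\E|\E[\Theta_{ij}\mid\mbox{sample}]|$. Let $\Theta'$ be drawn from the posterior, independently of $\Theta$ given the sample. Then
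\begin{equation}\label{sign}
\E[\Theta_{ij}\Theta'_{ij}]=\E\bigl[\E[\Theta_{ij}\mid\mbox{sample}]^2\bigr]\le1/2 .
\end{equation}

\smallskip\noindent\emph{Duality.} Let $p'$ be conjugate to $p$. Choose $y_i\ge0$ with $|y|_{p'}=1$ and $\sum_{i\le k}y_ii^{-\alpha/2}=\sigma(k)$. The operator $Y=\sum_{i,j\le k}y_i\Theta_{ij}\phi_{k+j}\otimes\phi_i$ has $\|Y\|_{p'}\le\|\Theta\|$. Put $a_{ij}=\delta n^{-1/2}y_ii^{-\alpha/2}(k+j)^{\alpha/2}$. Then
\[
\Xi=\tr\bigl(Y^*(\rho_\Theta-\rho_{\Theta'})\bigr)=\sum_{i,j}a_{ij}(1-\Theta_{ij}\Theta'_{ij}),\qquad a=\sum_{i,j}a_{ij}\ge\delta\sqrt k\,v_n(k).
\]
We have $0\le\Xi\le2a$, and $\E\Xi\ge a/2$ by (\ref{sign}). Hence $P(\Xi\ge a/4)\ge1/8$. By H\"older's inequality on $\mathcal G$,
\[
P\bigl(\|\rho_\Theta-\rho_{\Theta'}\|_p\ge\delta v_n(k)/(4K_0)\bigr)\ge1/8-o(1).
\]
For any estimator $\widehat\rho$, the variables $\|\widehat\rho-\rho_\Theta\|_p$ and $\|\widehat\rho-\rho_{\Theta'}\|_p$ have the same law. The triangle inequality then gives
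\[
P\bigl(\{\|\widehat\rho-\rho_\Theta\|_p\ge\delta v_n(k)/(8K_0)\}\cap\mathcal G\bigr)\ge1/16-o(1).
\]
Since $v_n(k)\asymp\psi_n$, and every $\Theta$ allowed by $\mathcal G$ defines a member of $\mathcal P$, the lower bound follows.

\end{document}
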